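# Reward-Predictive Clustering Is as Easy as Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-predictive representation compresses an agent's observations into latent states from which future rewards can still be predicted. Lehnert, Frank, and Littman compute such representations by training a sequence of classifiers. Their guarantee assumes that every classifier is accurate at every observed state, and their method needs the whole data set at once. Here, we show that ordinary mean-square regression is enough. For every MDP and every $K$, a polynomial-time algorithm with a regression subroutine turns random-action trajectories into a $K$-state latent MDP. Its reward-sequence error is at most $\varepsilon$ plus $O(H)$ times the error of the best $K$-state encoder available to the regressor, where $H$ is the effective horizon. This factor is optimal up to a logarithm. For exactly compressible tasks, learning a maximally compressed representation is polynomial-time equivalent to well-specified regression. We also give an online algorithm for such tasks. It clusters a single stream of experience without replay or mixing assumptions, and it predicts the joint distribution of future actions and rewards.

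## 1 Introduction

An agent that learns from rich observations has to decide which of their details matter. One answer in reinforcement learning (RL) is to keep what is needed to predict the rewards of any action sequence and to discard the rest. The resulting *reward-predictive representation* (Lehnert & Littman, 2020) can be very small even when the observations have complicated dynamics of their own.

Lehnert et al. (2022) proposed to compute such a representation by supervised learning alone. They train a classifier to predict the cluster of the next state, split clusters according to its predictions, and repeat. The proposal suggests a general principle: if an agent can solve supervised problems on its observations, then it can also find the smallest reward-predictive abstraction of them. Their convergence theorem does not establish this principle. It assumes that all learned predictors are uniformly accurate, including those trained on labels produced by earlier predictors, and it gives no sample or time bound. They also leave open how to cluster online.

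In this article, we prove the principle, with prediction error measured on the data distribution. We make no assumption about how observations are generated, and we need no gap between latent states. The main idea is that *learned predictions should choose the questions, while observed rewards should supply the answers*. Each of our regression labels is an observed reward multiplied by a known function of the actions. Its conditional mean is a function of the true latent state, however wrong the earlier rounds were. Although there are exponentially many action sequences, polynomially many such questions suffice.

We first give an offline algorithm that applies to every MDP, including MDPs that can only be compressed approximately, and we show that its approximation factor is nearly optimal. For exactly compressible tasks, the regression subroutine is both sufficient and necessary. A linear variant handles factored tasks with exponentially many latent states. Lastly, we give an algorithm for the online problem.

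## 2 Reward-predictive representations

Consider a Markov decision process (MDP) with an arbitrary measurable state space $\mathcal S$, a set of $A$ actions, and rewards in $[0,1]$. A transition may lead to a terminal symbol $\bot\notin\mathcal S$, after which all rewards are zero. For a nonempty action sequence $w=a_1\cdots a_n$, let

$$F(s)(w)=\mathbb E[r_n\mid s_1=s,\ a_1,\dots,a_n]. \tag{1}$$

We call $F(s)$ the *reward profile* of $s$. An encoder $\phi$ is reward-predictive if $F(s)$ depends on $s$ only through $\phi(s)$. This is Equation (1) of Lehnert et al. (2022). A maximally compressed encoder has one latent state for each distinct profile, and we write $K^*$ for their number.

As in their experiments, the offline data are generated with uniformly random actions. We receive independent trajectories whose first state has a distribution $\mu$ such that

$$\Pr_{s\sim\mu,\ a\text{ uniform}}[s'\in B]\le\mu(B)\quad\text{for all measurable }B\subseteq\mathcal S. \tag{2}$$

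Condition (2) holds when trajectories are read from a random point of the agent's experience. That is, it holds for any stationary distribution, and for the normalized expected visit counts of an episodic task.

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. A *random sequence* $w$ has length $n$ with probability $(1-\gamma)\gamma^{n-1}$ and has uniform independent actions. Let $\mathcal V$ be the Hilbert space of functions of $w$ with inner product $\langle f,g\rangle=\mathbb E_w[f(w)g(w)]$. A *predictor* is a map $G:\mathcal S\to\mathcal V$, extended by $G(\bot)=0$. A subscript $\mu$ denotes the $L^2(\mu)$ norm or inner product. The reward-sequence error of $G$ is

$$\operatorname{err}(G)=\|F-G\|_\mu^2=\mathbb E_{s\sim\mu}\mathbb E_w\big[(F(s)(w)-G(s)(w))^2\big].$$

This is a discounted, squared version of the test error that Lehnert et al. report. Some averaging over $w$ is unavoidable. A binary tree with one hidden rewarding leaf has two latent states per level, but finding the leaf takes exponentially many trajectories (Krishnamurthy et al., 2016).

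For a subspace $U\subseteq L^2(\mu)$ with orthogonal projection $P_*$, let

$$\operatorname{opt}(U)=\|(I-P_*)F\|_\mu^2,$$

where $P_*$ acts on the state argument. If $U$ consists of all functions of an encoder $\phi$, then $\operatorname{opt}(U)$ is the least error of any predictor that sees only $\phi(s)$. That predictor may be an arbitrary table indexed by action sequences.

### 2.1 Two obstacles to partition refinement

Refining a partition by predicting the next cluster meets two obstacles. First, suppose that the current clustering is wrong on a small set of observations. The next regression target then depends on the probability of entering that set, which need not be a function of the latent state. The regression problem becomes misspecified, and its errors enter the following round.

Second, exact refinement computes the coarsest bisimulation (Givan et al., 2003), which can be much finer than reward prediction requires (Castro et al., 2009). Take three absorbing states with rewards $0$, $\frac12$, and $1$. For each $\theta\in[0,1]$, add a zero-reward state that enters the middle one with probability $\theta$ and splits the remaining probability equally between the other two. No two of the added states are bisimilar, yet $K^*=4$.

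Both obstacles disappear for labels of the form $r_n\,b(w)$, where $b\in\mathcal V$ is a known function that we call a *test*. For such a label,

$$\mathbb E[r_n\,b(w)\mid s]=\langle F(s),b\rangle. \tag{3}$$

The target depends only on the reward profile, regardless of how $b$ was chosen. What remains is to find a short list of tests that captures the profiles.

## 3 Iterative test refinement

The algorithm builds tests $v_1,v_2,\dots$ and learns an estimate $\hat z_i$ of each function $z_i(s)=\langle F(s),v_i\rangle$. In round $t$, it embeds a state as $(\hat z_1(s),\dots,\hat z_{t-1}(s))$. We write $\hat Z_t(s)$ for the projection of this vector onto the unit ball. Each round compresses the embedding and then adds one test.

### 3.1 Compression

The compression step has a size parameter $d$ and two modes.

In *cluster mode*, we run $d$-means on a sample of embeddings. For an absolute constant $\alpha\ge1$, there is a polynomial-time algorithm that returns at most $d$ centers whose squared-distance cost is within a factor $\alpha$ of optimal (Jain & Vazirani, 2001). Let $c_t(s)$ be the index of the center nearest to $\hat Z_t(s)$, and let $\tilde Z_t(s)$ be that center. We then estimate a latent MDP from fresh transitions, by averaging rewards and counting transitions between clusters. The predictor $G_t(s)$ is the reward profile of $c_t(s)$ in this latent MDP. In the first round there is a single cluster.

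In *linear mode*, $\tilde Z_t(s)$ is the projection of $\hat Z_t(s)$ onto the top $d$ uncentered principal components of a sample, and $G_t(s)=\sum_{i<t}\tilde Z_t(s)_i\,v_i$. The latent state is then a vector of dimension at most $d$.

### 3.2 Test refinement

To find a new test, we draw one transition $(s,a,r,s')$ and form its temporal-difference target

$$y_t(w)=\begin{cases} r & \text{if } w=a,\\ G_t(s')(w') & \text{if } w=aw' \text{ with } w' \text{ nonempty},\\ 0&\text{if } w \text{ begins with another action.}\end{cases} \tag{4}$$

Temporal-difference learning would use $y_t$ as a label for $s$. We instead turn it into a test, which is then applied to the observed rewards of all states. Starting from $Q_1=I$, we discount the directions that have already been tested:

$$v_t=\frac{Q_ty_t}{\sqrt{1+\langle y_t,Q_ty_t\rangle}},\qquad Q_{t+1}=Q_t-v_tv_t^*. \tag{5}$$

Appendix A shows that these computations take polynomial time. Algorithm 1 summarizes the method. Every step uses fresh trajectories, and "clip" truncates to $[-1,1]$.

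> **Algorithm 1** Iterative test refinement
>
> **Input:** size $d$, number of rounds $N$, regression accuracy $\eta$.
>
> For $t=1,\dots,N$:
> 1. Compress $\hat Z_t$ to obtain $\tilde Z_t$ and $G_t$.
> 2. Draw one transition and compute $y_t$, $v_t$, and $Q_{t+1}$ by (4) and (5).
> 3. Regress the label $r_n\operatorname{clip}(\eta^{1/4}v_t(w))$ on $s$. Multiply the result by $\eta^{-1/4}$ to obtain $\hat z_t$.
>
> **Return** the representation and the predictor $G=G_t$ of a uniformly random round $t$.

### 3.3 Convergence to a nearly optimal representation

Convergence rests on two observations. The tests satisfy $\sum_t\|z_t\|_\mu^2\le1$, so in most rounds the new test reveals very little. When a random temporal-difference target reveals very little, the error of the current predictor is at most $\gamma$ times itself plus a multiple of the best compression error. To make this precise, we need one assumption on the regressor.

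**Assumption 1** ($\eta$-competitive regression). For every test $b$ with values in $[-1,1]$, the regressor, given independent pairs $(s,r_nb(w))$ with conditional mean $g(s)$, returns a function $\hat g$ such that
$$\mathbb E\|\hat g-g\|_\mu^2\le\min_{h\in U}\|h-g\|_\mu^2+\eta.$$

The algorithm does not need to know $U$. For example, let $\Phi$ be a finite class of $K$-valued encoders. By uniform convergence, least squares over $[-1,1]$-valued functions of these encoders satisfies Assumption 1 for every $\phi\in\Phi$ with $\tilde O((K+\log|\Phi|)/\eta^2)$ samples. This holds in every MDP.

**Theorem 1** (Convergence). *In cluster mode, let $U$ be the space of functions of an encoder with at most $d$ values. In linear mode, let $U$ be any subspace of dimension at most $d$. For $\varepsilon\in(0,1)$, set*
$$N=\left\lceil\frac{128A^2dH^2}{\varepsilon^2}\right\rceil,\qquad \eta=\left(\frac{\varepsilon}{2000\,\alpha HN}\right)^2.$$
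*If (2) and Assumption 1 hold, then in any MDP the output of Algorithm 1 satisfies*
$$\mathbb E\operatorname{err}(G)\le56\,\alpha H\operatorname{opt}(U)+\varepsilon.$$
*The algorithm makes $N$ regression calls. Apart from these calls and the labeling of their samples, its expected numbers of trajectories, regressor evaluations, and arithmetic operations are polynomial in $d$, $A$, $H$, and $1/\varepsilon$. Each label takes expected polynomial time.*

All results of this section are proved in Appendix B. If an encoder is exactly reward-predictive, then $\operatorname{opt}(U)=0$, and by (3) every regression call is well specified. Here, *well-specified regression for $\Phi$* is the problem of approximating $\mathbb E[Y\mid s]$ in mean square, for a binary label $Y$, under the promise that it is a function of some $\phi\in\Phi$.

**Corollary 1** (Equivalence). *For every class $\Phi$ of encoders with at most $K$ values, the following problems reduce to each other in time polynomial in $K$, $A$, $H$, $1/\varepsilon$, $1/\delta$, and the sample size of the solver being called.*

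1. *Well-specified regression for $\Phi$, to error $\varepsilon$ with probability $1-\delta$.*
2. *Given trajectories from an MDP in which some $\phi\in\Phi$ is reward-predictive, compute an encoder and a latent MDP that, with probability $1-\delta$, have at most $K^*$ latent states and error at most $\varepsilon$.*

The number $K^*$ is not an input, and $\Phi$ may contain only encoders that are finer than necessary.

When distinct profiles are far apart, small error identifies the partition itself, which is what Lehnert et al. transfer between tasks. For some tasks this separation is automatic. An example is the continuing version of their Combination Lock, in which each action permutes the positions of the relevant dials.

**Corollary 2** (Exact recovery). *Suppose that $\phi\in\Phi$ induces a deterministic latent task with binary rewards, in which every action permutes the $K$ latent states. Suppose that these states are mutually reachable and have distinct profiles. Then the latent task can be recovered exactly, up to relabeling and with probability $1-\delta$, using $\operatorname{poly}(K,A,1/\delta)$ time and calls to well-specified regression at inverse-polynomial accuracy.*

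In this case the learned model predicts every action sequence and gives an optimal plan from every correctly encoded state. The rest of the observation may depend on past actions in any way.

The linear mode addresses factored tasks. Suppose that there are $m$ dials with $k$ positions each, that the law of each dial's next position depends only on its own position and the action, and that the expected reward is a sum of one term per dial. There can be $k^m$ distinct profiles. However, $F$ is a sum of one function per dial, so $\operatorname{opt}(U)=0$ for a space of dimension at most $mk$. Theorem 1 is polynomial in this dimension.

For tasks that are only approximately compressible, the factor $H$ cannot be substantially improved, even with unlimited computation and an unrestricted predictor.

**Theorem 2** (Horizon factor). *Let $H\ge2$ and $1\le\ell\le H$ be integers. There are a family of two-action MDPs and one known encoder with $3H+1$ values such that $\operatorname{opt}(U)\le\ell/(8H)$ in every member. Any learner that sees at most $2^{\ell-1}$ trajectories has expected error at least $1/768$ in some member.*

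Thus a learner that uses $\operatorname{poly}(H)$ trajectories and guarantees error $C\operatorname{opt}(U)+10^{-3}$ must have $C=\Omega(H/\log H)$.

## 4 Clustering a single stream of experience

We now turn to the online problem. The learner observes one trajectory $s_1,o_1,s_2,o_2,\dots$, where the *output* $o_t=(a_t,r_t)$ lies in a finite set $O$ with $|O|\ge2$. Actions come from any fixed Markov policy, which may be unknown. Episode resets are treated as transitions. The process need not mix or have a stationary distribution, and new latent states may first appear at any time.

Fix a prediction length $L$. Let $p_s^n$ be the law of the next $n$ outputs from state $s$. In this section, $\phi(s)$ indexes the law $p_s^L$, the number of distinct laws is $K^*$, and the learner knows an upper bound $K\ge K^*$.

**Assumption 2** (Online regression). Consider any adapted sequence of at most $T$ states and labels in $[0,1]$. Suppose that the mean of each label, given the past and its state $s$, is $g(\phi(s))$ for a fixed function $g$. Then the predictions $\hat g_i$ of the online regressor satisfy $\mathbb E\sum_i(\hat g_i-g(\phi(s_i)))^2\le\operatorname{Est}(T)$, where $\operatorname{Est}(T)\ge1$.

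If $\phi$ belongs to a finite class $\Phi$, exponential weighting gives $\operatorname{Est}(T)=O(\log|\Phi|+K\log T)$ (Cesa-Bianchi & Lugosi, 2006).

### 4.1 Assigning states to clusters

For each $n\le L$, the learner keeps a dictionary $\mathcal D_n$ of laws on $O^n$, which initially contains only the uniform law. The dictionary $\mathcal D_0$ contains the law of the empty sequence. Write $o\otimes q'$ for the law that emits $o$ and then follows $q'$. For a small step size $h$, the *candidates* of length $n$ are

$$\mathcal C_n=\mathcal D_n\cup\left\{\frac{q+h\,(o\otimes q')}{1+h}:\ q\in\mathcal D_n,\ o\in O,\ q'\in\mathcal D_{n-1}\right\}.$$

For each candidate $q$, an online regressor predicts the log loss $\ell_q(s)=\mathbb E[-\ln q(o_1\cdots o_n)\mid s]$. As before, the labels are computed from observed outputs, so the regression is well specified. Labels arrive up to $L$ steps late. We therefore run $L$ copies of each regressor and use copy $t \bmod L$ at time $t$.

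Each candidate also has its own grid of width $\sigma$, with a uniformly random offset. The *signature* of a state is the list of all predicted losses, each rounded down to its grid. Latent states are signatures that have been entered in a table. Regression errors can produce spurious signatures, so a new signature is examined only with a small probability $p$. Appendix C gives the parameter values.

> **Algorithm 2** Online reward-predictive clustering
>
> For $t=1,\dots,T$:
> 1. Compute the signature of $s_t$.
> 2. If it is in the table, report that latent state. Predict the law $q_t\in\mathcal D_L$ with the smallest entry in the signature.
> 3. Otherwise, report "unassigned" and let $q_t$ be uniform. With probability $p$, examine the signature:
>    - Suppose that for some $n$, its smallest entry on $\mathcal C_n$ is more than $2\sigma$ below its smallest entry on $\mathcal D_n$. Add that candidate to $\mathcal D_n$, start regressors for the new candidates, and clear the table.
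>    - If there is no such $n$, enter the signature in the table.
> 4. Observe $o_t$ and pass all completed labels to their regressors.

### 4.2 Convergence without replay

No regressor is restarted or given an example twice. Signatures only gain entries, so the partition defined by their exact values is only ever refined.

**Theorem 3** (Online convergence). *Under Assumption 2, for every $\varepsilon\in(0,1)$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^T\mathrm{KL}\big(p^L_{s_t}\,\|\,q_t\big)\le\varepsilon T+\operatorname{poly}(K,L,|O|,1/\varepsilon)\operatorname{Est}(T).$$
*With probability at least $1-\varepsilon$, the table never holds more than $K^*$ latent states. The number of regressors, the other work per step, and the sizes of the dictionaries and table are $\operatorname{poly}(K,L,|O|,1/\varepsilon)$. Outside the regressors, only the last $L$ steps of the stream are stored.*

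Theorem 3 is proved in Appendix C. By Pinsker's inequality, it controls the average total variation error for the whole sequence of the next $L$ actions and rewards.

## 5 Discussion

Earlier efficient algorithms for learning latent states restrict how observations are generated. Du et al. (2019) alternate regression and clustering in block MDPs with a margin, and Misra et al. (2020) remove the margin. In a block MDP, observations are drawn independently given the latent state. Efroni et al. (2022) and Levine et al. (2025) allow temporally correlated noise, provided that it ignores the actions and the latent dynamics are deterministic or nearly so. Tian et al. (2026) learn representations from multi-step costs in linear Gaussian systems. These works also solve exploration or control problems, which we do not. To our knowledge, Theorem 1 is the first polynomial-time reduction from reward-predictive compression to supervised learning that applies to arbitrary MDPs.

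Corollary 1 identifies a minimal oracle in the sense of Golowich et al. (2024) and Rohatgi & Foster (2025). Its necessity direction is their standard one-step reduction. Golowich et al. show that, under a cryptographic assumption, well-specified regression is insufficient for exploration. Corollary 1 shows that the same oracle is sufficient for abstraction.

Without informative observations, the prediction problem of Section 4 becomes that of learning a hidden Markov model, which is as hard as learning noisy parities (Mossel & Roch, 2005). Known ways around this barrier include singular value conditions (Hsu et al., 2012) and conditional queries (Kakade et al., 2023; Liu & Moitra, 2024). Theorem 3 uses passive, unlabeled observations and a regressor for them.

Several ingredients come from earlier work. Describing a state through tests is the idea of predictive state representations (Littman et al., 2001). Hefny et al. (2015) learn these by regression when sufficient features of the future are given, and Vereecken et al. (2026) define abstractions from expected outcome sequences. Generating features from Bellman errors appears in Parr et al. (2007), and using observed roll-outs to limit compounding errors appears in Bagnell et al. (2003). Lemma 3 adapts the rank argument of Russo & Van Roy (2016). The online algorithm combines greedy mixture estimation (Li & Barron, 1999), dictionaries like those of point-based value iteration (Pineau et al., 2003), and randomly shifted rounding (Impagliazzo et al., 2022; Mhammedi et al., 2024).

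The guarantees have limits. They concern prediction under the data distribution. In stochastic tasks, predicting the rewards of fixed action sequences does not in general suffice for optimal feedback control. The linear mode compresses a factored task without identifying its individual factors. Theorem 3 assumes exact compressibility. Finally, the polynomial bounds are large, and we have not tested the algorithms experimentally.

## 6 Conclusion

We showed that mean-square regression suffices to compute reward-predictive representations in polynomial time. For exactly compressible tasks it is also necessary, and the minimal number of latent states is never exceeded except with small probability. For all other tasks, the algorithm achieves a nearly optimal approximation factor. Choosing tests from predictions while taking labels from observed rewards also allows clustering on a single stream without replay.

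## Appendix A: Latent models

For $f\in\mathcal V$, write $f(a\,\cdot)$ for the function $w\mapsto f(aw)$. Conditioning on the first action gives

$$\langle f,g\rangle=\mathbb E_a\big[(1-\gamma)f(a)g(a)+\gamma\langle f(a\,\cdot),g(a\,\cdot)\rangle\big]. \tag{6}$$

The backup of a predictor $G$ is defined by

$$(\mathcal TG)(s)(a)=\mathbb E[r\mid s,a],\qquad(\mathcal TG)(s)(a\,\cdot)=\mathbb E[G(s')\mid s,a].$$

The Markov property gives $\mathcal TF=F$.

In cluster mode, let $\rho_a(k)$ be the empirical mean reward of action $a$ in cluster $k$. Let $M_a(k,j)$ be the empirical probability of moving to cluster $j$. Both are zero for unobserved pairs $(k,a)$, and missing row mass represents termination. The latent profiles satisfy $f_k(a)=\rho_a(k)$ and $f_k(a\,\cdot)=\sum_jM_a(k,j)f_j$. They take values in $[0,1]$ and are evaluated by matrix products.

For two latent MDPs, (6) shows that the matrix $\Gamma(k,j)=\langle f_k,f'_j\rangle$ solves

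$$\Gamma=\mathbb E_a\big[(1-\gamma)\rho_a\rho_a'^{\top}+\gamma M_a\Gamma M_a'^{\top}\big].$$

The right side is a contraction in the maximum entry norm, so this linear system has a unique solution. If $y_t$ comes from the transition $(s_t,a_t,r_t,s'_t)$, then

$$\langle y_t,y_i\rangle=\frac{\mathbf 1[a_t=a_i]}{A}\Big((1-\gamma)r_tr_i+\gamma\langle G_t(s_t'),G_i(s_i')\rangle\Big). \tag{7}$$

We store each $v_t$ as a linear combination of $y_1,\dots,y_t$. In cluster mode, the last inner product in (7) is an entry of some $\Gamma$, or is zero for a terminal successor. In linear mode, $G_t(s'_t)$ is a combination of earlier targets. Equation (7) is then a recursion, and all tests can be evaluated at $w$ by dynamic programming over the suffixes of $w$. Every computation in Algorithm 1 therefore takes polynomially many operations in its size parameters and $|w|$, and $\mathbb E|w|=H$.

**Lemma 1** (Counting). *In cluster mode, let $P$ be the projection onto functions of $c_t$, and let $\xi_t=\|P\mathcal TG_t-G_t\|_\mu$. If the latent MDP is estimated from $m$ transitions, then $\mathbb E\xi_t^2\le2d^2A/m$.*

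*Proof.* Condition on $c_t$. Let $\bar\rho$ and $\bar M$ be the population versions of $\rho$ and $M$, and let $\pi_{ka}$ be the probability of the pair $(k,a)$. By (6),

$$\xi_t^2=\sum_{k,a}\pi_{ka}\Big[(1-\gamma)(\bar\rho_a(k)-\rho_a(k))^2+\gamma\Big\|\sum_j(\bar M_a-M_a)(k,j)f_j\Big\|^2\Big].$$

Each bracket is at most one. The squared norm in it is at most $d\sum_j(\bar M_a-M_a)(k,j)^2$. Given $n\ge1$ samples of the pair, the bracket therefore has mean at most $d/n$. For every $n\ge0$, its mean is at most $2d/(n+1)$. Finally, $\mathbb E[1/(n+1)]\le1/(m\pi_{ka})$ for the binomial count $n$. Summing over at most $dA$ pairs proves the claim. ∎

In linear mode we put $\xi_t=0$.

## Appendix B: Offline convergence proofs

Write $\operatorname{opt}=\operatorname{opt}(U)$. Operators on $L^2(\mu)$ act on the state argument of a predictor, and operators on $\mathcal V$ act on its values. Operators of the two kinds commute.

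The Sherman–Morrison formula and (5) give $Q_t=(I+\sum_{i<t}y_iy_i^*)^{-1}$, so $0\preceq Q_t\preceq I$. Define $J_tx=\sum_{i<t}x_iv_i$ and $Z_t=(z_1,\dots,z_{t-1})=J_t^*F$. Then $J_tJ_t^*=I-Q_t$. It follows that

$$\|J_t\|\le1,\qquad F=Q_tF+J_tZ_t,\qquad\sum_{t\le N}z_t(s)^2\le\|F(s)\|^2\le1. \tag{8}$$

In particular, $\|v_t\|\le1$. In both modes $\|G_t(s)\|\le1$, so $\|y_t\|\le1$ by (7).

**Lemma 2** (Contraction). *Every predictor satisfies $\|F-\mathcal TG\|_\mu^2\le\gamma\operatorname{err}(G)$.*

*Proof.* By (6) and $\mathcal TF=F$, the left side equals $\gamma\,\mathbb E_{s,a}\|\mathbb E[(F-G)(s')\mid s,a]\|^2$. Jensen's inequality bounds this by $\gamma\,\mathbb E\|(F-G)(s')\|^2$. Now apply (2) and $F(\bot)=G(\bot)=0$. ∎

The next lemma explains why one random transition supplies a useful test.

**Lemma 3** (Decoupling). *Condition on everything before step 2 of round $t$, and let $\mathbb E_t$ denote expectation over the transition drawn in that step. Put $\kappa_t=A\sqrt{2d\,\mathbb E_t\|z_t\|_\mu^2}$. Every operator $R$ on $L^2(\mu)$ of norm at most one and rank at most $d$ satisfies*
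$$|\langle RQ_tF,\mathcal TG_t\rangle_\mu|\le\kappa_t.$$
*Moreover, $\frac1N\sum_t\mathbb E\kappa_t\le A\sqrt{2d/N}$.*

*Proof.* Choose an orthonormal basis $(e_j)$ of the range of $R$, and write $(RQ_tF)(s)=\sum_je_j(s)\theta_j$ with $\theta_j\in\mathcal V$. By (4), the mean of $y_t$ given the first state $s$ of the transition is $(\mathcal TG_t)(s)/A$. The Cauchy–Schwarz inequality gives

$$|\langle RQ_tF,\mathcal TG_t\rangle_\mu|=A\Big|\mathbb E_t\sum_je_j(s)\langle\theta_j,y_t\rangle\Big|\le A\sqrt d\,\Big(\mathbb E_t\sum_j\langle\theta_j,y_t\rangle^2\Big)^{1/2}.$$

For fixed $y_t$, the last sum is the squared $L^2(\mu)$ norm of $R$ applied to the function

$$x\mapsto\langle F(x),Q_ty_t\rangle=\sqrt{1+\langle y_t,Q_ty_t\rangle}\;z_t(x).$$

It is therefore at most $2\|z_t\|_\mu^2$. This proves the first claim. The second follows from (8) and concavity of the square root. ∎

**Lemma 4** (Embedding). *Let $X_t=\|\tilde Z_t-Z_t\|_\mu$ and $\beta=3\sqrt N\eta^{1/4}$. For any $\zeta\in(0,1)$, a compression sample of size $\operatorname{poly}(d,N,1/\zeta)$ ensures that*
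$$\mathbb EX_t^2\le27\alpha(\operatorname{opt}+\beta^2)+3\zeta.$$

*Proof.* Write $\|\cdot\|_{\mathbb E}$ for the $L^2$ norm over both $s\sim\mu$ and the randomness of the algorithm. Let $M=\eta^{-1/4}$ and $\bar z_i(s)=\langle F(s),M\operatorname{clip}(v_i/M)\rangle$. Since profiles take values in $[0,1]$,

$$|\bar z_i(s)-z_i(s)|\le\mathbb E_w(|v_i(w)|-M)_+\le\|v_i\|^2/M\le1/M.$$

Assumption 1 gives $\|\hat z_i-\bar z_i\|_{\mathbb E}\le\|(I-P_*)\bar z_i\|_{\mathbb E}+M\sqrt\eta$. Hence

$$\|\hat z_i-z_i\|_{\mathbb E}\le\|(I-P_*)z_i\|_{\mathbb E}+3\eta^{1/4}.$$

By (8), $\|(I-P_*)Z_t\|_\mu^2\le\operatorname{opt}$, and $Z_t(s)$ lies in the unit ball. Projection onto the ball cannot increase the distance to $Z_t(s)$. Minkowski's inequality over the coordinates now gives

$$\|\hat Z_t-Z_t\|_{\mathbb E}\le\sqrt{\operatorname{opt}}+\beta,\qquad\|(I-P_*)\hat Z_t\|_{\mathbb E}\le2\sqrt{\operatorname{opt}}+\beta.$$

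In cluster mode, $P_*\hat Z_t$ takes at most $d$ values. In linear mode, its values lie in a subspace of dimension at most $d$. In either case the optimal population compression cost is at most $\|(I-P_*)\hat Z_t\|_\mu^2$.

Centers may be projected onto the unit ball without increasing their cost. The cost of a point is then bounded and Lipschitz in the centers, or in an orthonormal basis of the subspace. These parameters have a net at scale $\zeta$ of log-size $O(dN\log(dN/\zeta))$. Hoeffding's inequality over such a net shows that a polynomial sample has expected uniform deviation at most $\zeta/(\alpha+1)$. Consequently,

$$\|\tilde Z_t-\hat Z_t\|_{\mathbb E}^2\le\alpha(2\sqrt{\operatorname{opt}}+\beta)^2+\zeta.$$

The triangle inequality gives $(\mathbb EX_t^2)^{1/2}\le3\sqrt\alpha(\sqrt{\operatorname{opt}}+\beta)+\sqrt\zeta$. Squaring proves the claim. ∎

**Lemma 5** (One-round bound). *In both modes,*
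$$(1-\gamma)\operatorname{err}(G_t)\le2(\operatorname{opt}+X_t^2+\kappa_t+\xi_t).$$

*Proof.* We drop the subscripts $t$ and $\mu$, and put $u=\mathcal TG$.

*Cluster mode.* Let $P$ project onto functions of $c$, and let $u^\perp=(I-P)u$. By (8),

$$F=QP_*F+J\tilde Z+e,\qquad e=Q(I-P_*)F+J(Z-\tilde Z),$$

and $\|e\|\le\sqrt{\operatorname{opt}}+X$. The term $J\tilde Z$ is a function of $c$, so it is orthogonal to $u^\perp$. Lemma 3 with $R=(I-P)P_*$ gives $\langle QP_*F,u^\perp\rangle\le\kappa$. Therefore

$$2\langle F,u^\perp\rangle-\|u^\perp\|^2\le2\kappa+2\|e\|\|u^\perp\|-\|u^\perp\|^2\le2\kappa+\|e\|^2.$$

Expanding $\|(I-P)(F-u)\|^2$ now shows that

$$\|(I-P)F\|^2\le\|(I-P)(F-u)\|^2+2\kappa+\|e\|^2.$$

The functions $F$, $u$, and $G$ take values in $[0,1]$. The norms $\|PF-G\|$ and $\|P(F-u)\|$ are thus at most one, and they differ by at most $\xi$. Hence

$$\|PF-G\|^2\le\|P(F-u)\|^2+2\xi.$$

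Add the last two inequalities. Pythagoras' theorem and Lemma 2 give

$$\operatorname{err}(G)\le\gamma\operatorname{err}(G)+2\operatorname{opt}+2X^2+2\kappa+2\xi.$$

*Linear mode.* Here $G=J\tilde Z$, and (8) gives

$$\operatorname{err}(G)\le\|F\|^2-2\langle Z,\tilde Z\rangle+\|\tilde Z\|^2=\langle QF,F\rangle+X^2\le\operatorname{opt}+\tau+X^2,$$

where $\tau=\langle QP_*F,F\rangle=\|Q^{1/2}P_*F\|^2$. By Lemma 2, and by Lemma 3 with $R=P_*$,

$$\tau=\langle QP_*F,F-u\rangle+\langle QP_*F,u\rangle\le\sqrt{\tau\gamma\operatorname{err}(G)}+\kappa.$$

The inequality between arithmetic and geometric means gives $\tau\le\gamma\operatorname{err}(G)+2\kappa$, which proves the claim. ∎

**Proof of Theorem 1.** Take $\zeta=\varepsilon/(24H)$ in Lemma 4. Use enough transitions in Lemma 1 that $\mathbb E\xi_t\le\varepsilon/(8H)$. Averaging Lemma 5 over the rounds and applying Lemmas 3 and 4 gives

$$\frac{\mathbb E\operatorname{err}(G)}{H}\le56\alpha\operatorname{opt}+486\alpha N\sqrt\eta+6\zeta+2A\sqrt{2d/N}+\frac{\varepsilon}{4H}.$$

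Each of the last four terms is at most $\varepsilon/(4H)$. Appendix A gives the running time. ∎

**Proof of Corollary 1.** Suppose that problem 1 can be solved. By (3), every target is a function of the reward-predictive encoder in $\Phi$. Randomly rounding the labels to $\pm1$ preserves their means. Clipping the output and taking a small failure probability gives expected squared error at most $\eta$. Assumption 1 therefore holds for the maximally compressed encoder, which has $\operatorname{opt}=0$.

Run cluster mode for each $d\le K$ with accuracy $\varepsilon\delta/8$. By Markov's inequality, the run with $d=K^*$ has error at most $\varepsilon/4$ with probability at least $1-\delta/2$. The loss $\mathbb E(r_n-G(s)(w))^2$ equals $\operatorname{err}(G)$ plus a constant that does not depend on $G$. With polynomially many fresh trajectories, estimate all $K$ losses to within $\varepsilon/8$ with probability $1-\delta/2$. Return the run with the smallest $d$ whose estimate is within $\varepsilon/2$ of the best estimate. The run with $d=K^*$ qualifies, and every qualifying run has error at most $\varepsilon$.

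Conversely, view a regression instance as a one-action MDP that pays $Y\in\{0,1\}$ and terminates. Condition (2) holds, and the promised encoder is reward-predictive. With $\gamma=\frac12$, the predicted first reward has mean squared error at most $2\operatorname{err}(G)$. ∎

**Proof of Corollary 2.** Apply the same random actions to two distinct latent states. The resulting chain on pairs is doubly stochastic. The communicating class of the starting pair is thus closed and has a uniform stationary distribution on some number $n\le K^2$ of pairs. Every mean return time is $n$.

An edge $x\to y$ has probability at least $1/A$, so the mean hitting time from $y$ to $x$ is at most $An$. Summing along a path bounds all mean hitting times in the class by $AK^4$. Because the two profiles differ, the class contains a pair on which some action gives different rewards. This pair is reached within $2AK^4$ steps with probability at least $\frac12$. Choose $H=4AK^4$, so that $\gamma^{H/2}\ge\frac12$. Distinct profiles then have squared distance at least $\Delta^2=1/(4AH)$.

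Run cluster mode with $d=K$. Match each learned cluster to the true latent state whose profile is nearest to its predicted profile. A mismatched state contributes at least $\Delta^2/4$ to the error, so mismatched states have mass at most $4\operatorname{err}(G)/\Delta^2$. By Theorem 1 and Markov's inequality, inverse-polynomial accuracy makes this mass at most $1/(20AK)$ with probability $1-\delta/2$.

The task does not terminate, so (2) makes $\mu$ stationary and its latent marginal uniform. Every latent state is therefore matched, and the matching is a bijection. Each cluster–action pair has probability at least $19/(20AK)$. Transitions with a mismatched endpoint have total probability at most $2/(20AK)$. Majority votes over polynomially many fresh transitions thus recover every latent reward and successor with probability $1-\delta/2$. ∎

**Proof of Theorem 2.** Fix a function $\chi:\{0,1\}^\ell\to\{0,1\}$. An episode has $H$ waiting steps, then $\ell$ recording steps, and then $H$ paying steps. A waiting state stores only the time. A recording state stores the actions taken so far in the recording phase. If the full record is $x$, every paying state stores the time and the bit $\chi(x)$, and pays that bit. All other rewards are zero. Let $\mu$ be the visit distribution.

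The encoder merges all recording states and separates all other states, so it has $3H+1$ values. Predicting $\frac12$ on the merged cluster shows that $\operatorname{opt}\le\frac14\cdot\frac{\ell}{2H}$.

Now draw $\chi$ uniformly at random. A complete episode reveals one entry of $\chi$, so at least half of the entries remain independent fair bits given the data. Waiting states have mass at least $\frac13$. From any of them, a random sequence ends in the paying phase with probability at least $\gamma^{2H}(1-\gamma^H)\ge\frac1{32}$. Its record is uniform, and on an unrevealed record every prediction has expected squared error at least $\frac14$. The expected error is at least $\frac13\cdot\frac1{32}\cdot\frac12\cdot\frac14=\frac1{768}$. Some fixed $\chi$ attains this bound. ∎

## Appendix C: Online convergence proof

Algorithm 2 uses the parameters

$$\varepsilon_0=\frac{\varepsilon}{4L},\quad h=\frac{\varepsilon_0^2}{16K|O|},\quad\sigma=\frac{\varepsilon_0h}{48},\quad D=\left\lceil\frac{KL^2\ln|O|}{\sigma}\right\rceil,$$

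$$B=L\ln|O|+h(D+1),\quad C=2L|O|(D+1)^2,\quad\delta=\frac{\varepsilon}{12LB},$$

$$\lambda=\frac{\delta\sigma}{2KC},\quad\Lambda_0=\frac{LCB^2\operatorname{Est}(T)}{\lambda^2},\quad p=\frac{\delta}{\Lambda_0}.$$

If the algorithm would exceed $D$ dictionary additions or $K$ table entries, it *aborts* and predicts the uniform law from then on. There are therefore at most $C$ candidates. Every candidate of length $n$ gives each sequence probability at least $|O|^{-n}(1+h)^{-(D+1)}$, so its log loss lies in $[0,B]$. Labels are divided by $B$, and predictions are multiplied by $B$. Each candidate is stored through its two parents and evaluated by dynamic programming. This proves the resource bounds.

For the current dictionaries, define

$$e_n(s)=\min_{q\in\mathcal D_n}\mathrm{KL}(p_s^n\,\|\,q)\in[0,L\ln|O|].$$

Both $e_n(s)$ and $\ell_q(s)$ depend only on $\phi(s)$, and $e_0=0$. For fixed $s$ and $n$, the loss $\ell_q(s)$ and the divergence $\mathrm{KL}(p_s^n\|q)$ differ by a constant that does not depend on $q$.

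**Lemma 6** (Local improvement). *If $e_n(s)>\mathbb E[e_{n-1}(s')\mid s]+\varepsilon_0$, then some candidate in $\mathcal C_n$ has loss at most $\min_{q\in\mathcal D_n}\ell_q(s)-3\sigma$ at $s$.*

*Proof.* Let $q\in\mathcal D_n$ be best for $s$, and let $q_j\in\mathcal D_{n-1}$ be best for class $j$. Put $\pi_{oj}=\Pr[o_1=o,\ \phi(s')=j\mid s]$. The Markov property gives $p_s^n=\sum_{o,j}\pi_{oj}\,(o\otimes p_j^{n-1})$. Let $u=\sum_{o,j}\pi_{oj}\,(o\otimes q_j)$. By joint convexity of KL divergence,

$$\mathrm{KL}(p_s^n\|u)\le\mathbb E[e_{n-1}(s')\mid s].$$

The hypothesis therefore implies $\mathbb E\ln(u/q)>\varepsilon_0$, where expectations are now taken under $p_s^n$.

Set $\beta=\varepsilon_0/2$. Form a list $g_1,\dots,g_m$ that contains $\lceil\beta\pi_{oj}/h\rceil$ copies of each law $o\otimes q_j$. Then $h\sum_ig_i\ge\beta u$ pointwise, and

$$mh\le\beta+K|O|h=\beta+\varepsilon_0^2/16\le\varepsilon_0.$$

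We use two elementary inequalities. For nonnegative $x_i$, we have $\sum_i\ln(1+x_i)\ge\ln(1+\sum_ix_i)$. By concavity, $\ln(1+\beta x)\ge\ln(1+\beta)+\frac{\beta}{1+\beta}\ln x$. Together they give

$$\sum_{i=1}^m\mathbb E\ln\frac{q+hg_i}{(1+h)q}\ \ge\ \mathbb E\ln\Big(1+\frac{\beta u}{q}\Big)-mh\ \ge\ \beta-\frac{\beta^2}2+\frac{\beta\varepsilon_0}2-\beta-\frac{\varepsilon_0^2}{16}=\frac{\varepsilon_0^2}{16}.$$

Each summand is the improvement in loss achieved by one candidate. Some summand is at least $\varepsilon_0^2/(16m)\ge\varepsilon_0h/16=3\sigma$. ∎

**Proof of Theorem 3.**

*Spurious signatures are not examined.* Call a step *inaccurate* if some predicted loss is wrong by at least $\lambda$. Each regressor copy receives its previous label before its next prediction. Given the past and its current state, its label has mean $\ell_q(s_t)/B$. Assumption 2 therefore applies to it, conditionally on the history at its creation. There are at most $LC$ copies, so the expected number of inaccurate steps is at most $\Lambda_0$. The probability that a signature is ever examined on such a step is at most $p\Lambda_0=\delta$.

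A candidate's exact losses are fixed before its grid offset is drawn. The probability that any exact loss lies within $\lambda$ of a point of its grid is at most $2\lambda KC/\sigma=\delta$.

Let $\mathcal G$ be the event that neither failure occurs. Then $\Pr(\mathcal G)\ge1-2\delta\ge1-\varepsilon$. On $\mathcal G$, every accurate step produces the signature obtained from the exact losses. This signature depends only on $\phi(s_t)$, and its entry for $q$ lies in $(\ell_q(s_t)-\sigma,\ell_q(s_t)]$. Hence the table never holds more than $K^*$ signatures.

*There are few updates.* On $\mathcal G$, every dictionary addition lowers $e_n$ by more than $\sigma$ for some class and some $n$, and raises no such value. The sum of these values over all classes and lengths is initially at most $KL^2\ln|O|$. There are thus at most $D$ additions, and the algorithm does not abort on $\mathcal G$.

In any run, at most $(D+1)(K+1)$ signatures are examined. Each unassigned step before an abort causes an examination with probability $p$. The expected number of such steps is therefore at most $(D+1)(K+1)/p$. Let $I_t$ indicate that $\mathcal G$ fails, or that step $t$ is inaccurate or unassigned. Then

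$$\mathbb E\sum_{t\le T}I_t\le\Lambda+2\delta T,\qquad\Lambda=\Lambda_0+\frac{(D+1)(K+1)}{p}. \tag{9}$$

*Errors telescope along the stream.* Let $e_n^t$ refer to the dictionaries at the start of step $t$, and let $\mathcal F_t$ be the history through $s_t$. Suppose that $I_t=0$. The exact signature of $s_t$ is in the table, so it did not trigger an addition under the current dictionaries. No candidate then improves the loss at $s_t$ by $3\sigma$ or more. By Lemma 6, and trivially when $I_t=1$,

$$e_n^t(s_t)\le\mathbb E[e_{n-1}^t(s_{t+1})\mid\mathcal F_t]+\varepsilon_0+BI_t.$$

The dictionaries change only on unassigned steps, so $e_{n-1}^t(s_{t+1})\le e_{n-1}^{t+1}(s_{t+1})+BI_t$. Put $S_n=\mathbb E\sum_{t\le T}e_n^t(s_t)$. Summing over $t$, with one boundary term of at most $B$, gives

$$S_n\le S_{n-1}+B+\varepsilon_0T+2B\,\mathbb E\sum_{t\le T}I_t,\qquad S_0=0.$$

The chosen prediction satisfies $\mathrm{KL}(p_{s_t}^L\|q_t)\le e_L^t(s_t)+\sigma+BI_t$. Combining these bounds with (9),

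$$\mathbb E\sum_{t\le T}\mathrm{KL}(p^L_{s_t}\|q_t)\le(L\varepsilon_0+\sigma)T+LB+3LB(\Lambda+2\delta T)\le\varepsilon T+LB+3LB\Lambda.$$

The last two terms are at most $\operatorname{poly}(K,L,|O|,1/\varepsilon)\operatorname{Est}(T)$. ∎
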